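# Decentralized Multi-Armed Bandit Can Trade Independence for Coin Flips: The Exact Speed-Up with Dependent Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how far $N$ agents on a strongly connected directed graph can share the cost of exploration when their reward streams are not known to be independent. Suppose that any $d$ agents have independent streams and that the network flips $\beta\log_2T$ coins by time $T$, where $0\le\beta\le1$. The largest factor by which all agents can simultaneously cut their pulls of a suboptimal arm, relative to the single-agent Lai–Robbins bound, is exactly $\min\{N,d/(1-\beta)\}$. Without coins, pairwise independence is therefore worth only a factor of two. With $\log_2T$ coins, the full factor $N$ needs no independence at all. The optimum is attained by anonymous agents that know nothing about the graph, send no messages, and see only their own rewards and their in-neighbors' choices. The complete trade-off is obtained for every prescribed family of independent sets of agents.

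## I. Introduction

An isolated bandit agent must pull each suboptimal arm logarithmically often, and the exact coefficient is known [2]–[4]. The promise of decentralized bandits is that $N$ agents can divide this cost. The usual explanation is that averaging $N$ independent samples divides the variance by $N$.

Zhu and Liu [1] asked how much of this gain survives when anonymous agents know nothing about their directed network. They reduced the regret bound of UCB1 by the factor $l_{\max}$, the size of the largest neighborhood, while keeping all agents' pull counts nearly equal. Their formulation requires each reward stream to be i.i.d. but does not specify how the streams of different agents are related. Agents that can observe one another often share weather, customers, or upstream data, possibly with time lags. This paper determines what cooperation can guarantee when such dependence is allowed.

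### A. Problem Formulation

The agents $[N]$ share a clock and are the vertices of a strongly connected directed graph $\mathbb G$. The in- and out-neighbor sets $\mathcal N_i$ and $\mathcal N_i^-$ both contain $i$. At each time $t\ge1$, agent $i$ pulls an arm $a_i(t)\in[M]$, where $M\ge2$, and receives $X_{i,a_i(t)}(t)$.

Each *stream* $X_{i,k}=(X_{i,k}(t))_{t\ge1}$ is i.i.d. with a law $\nu_{i,k}$ on $[0,1]$ whose mean $\mu_k$ does not depend on $i$. We assume a unique optimal arm $k^*$, with mean $\mu^*<1$, and write $\Delta_k=\mu^*-\mu_k$. An *instance* is the joint law of all streams. It is *independent* if all streams are mutually independent. Agents may flip fair coins, which are independent of the streams, and $B(T)$ counts all flips in the network up to time $T$.

Let $n_{i,k}(T)$ count the pulls of arm $k$ by agent $i$. The agent's regret is
$$R_i(T)=\sum_k\Delta_k\,\mathbf E[n_{i,k}(T)].$$
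An algorithm is *consistent* on a class of instances if $R_i(T)=o(T^a)$ for every $a>0$, every agent, and every instance in the class. For $k\ne k^*$, put
$$K_{i,k}=\inf\{\mathrm{KL}(\nu_{i,k}\|\nu'):\nu'\text{ is a law on }[0,1]\text{ with mean}>\mu^*\}\in(0,\infty).$$
An isolated consistent agent needs $(1-o(1))\log T/K_{i,k}$ pulls of arm $k$, and this is attainable [3], [4].

Knowledge about independence is described by a family $\mathcal I$ of subsets of $[N]$ that contains all singletons and is closed under taking subsets. The class $\mathcal C(\mathcal I)$ consists of the instances in which the streams $X_{i,k}$, $i\in S$, are independent for every $S\in\mathcal I$ and every $k$. Let $\mathcal I_d$ be the family of sets of size at most $d$. Thus $\mathcal C(\mathcal I_1)$ allows arbitrary dependence between streams.

Expected regrets can be equalized by a lottery that makes one agent do all the exploring (cf. [5]), but the losing agent gains nothing. We therefore ask for guarantees that hold for all agents on almost every run.

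**Definition 1:** A pair $(c,\beta)$, with shares $c\in[0,1]^{N\times M}$ and coin rate $\beta\ge0$, is *achievable* on a class if some algorithm is consistent on it and, on each of its instances, almost surely
$$\limsup_{T\to\infty}\frac{n_{i,k}(T)}{\log T}\le\frac{c_{i,k}}{K_{i,k}}\quad(i\in[N],\ k\ne k^*),\qquad\limsup_{T\to\infty}\frac{B(T)}{\log_2T}\le\beta.\tag{1}$$

### B. Related Work

For independent rewards, a gain of order $N$ is known for average regret [6], [7] and individual regret [8]. The centralized Lai–Robbins constant has been attained for Bernoulli rewards by merging posteriors [9] and by letting one leader explore [10]. Directed graphs are treated in [1], [11]. The model of [12] has one specific dependence, namely that simultaneous pulls of an arm return the same reward. Adversarial formulations such as [13] allow arbitrary rewards but have regret of order $\sqrt T$. To our knowledge, the achievable shares under unknown dependence have not been determined before.

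Several of our tools have precedents. Requiring all local sequential tests to agree is an idea from decentralized detection [14]. Our tests are betting tests [15], and signaling through actions appears in [16]. Random sampling is a classical substitute for independence, and its cost in coins is studied in [17]. Lemma 7 is a variant of known constructions of measures with prescribed marginals [18], [19]. That limited independence lets rare events coincide is quantified in [20]. The symmetry argument in Theorem 4 goes back to [21].

### C. Contribution

We characterize all achievable pairs $(c,\beta)$ for every family $\mathcal I$. The answer is an exchange rate: each bit of evidence gathered outside a set of independent agents counts only if it is backed by one coin flip.

The lower bound applies even to centralized algorithms, and even when the rewards are in fact independent. The optimal equal shares are attained without identities, out-degrees, the network size, or messages. We also solve the case of deterministic anonymous algorithms with dependence confined to simultaneous rewards, where the optimal gain is a symmetry invariant of $\mathbb G$.

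## II. Algorithm

We first explain the obstacles and then give the algorithm and its guarantees.

### A. Technical Challenges

Consistency permits a network to discard the optimal arm until time $T$ only with probability about $1/T$. If each agent does a fraction $1/N$ of the usual exploration, each is misled with probability about $T^{-1/N}$. Independence multiplies these probabilities. Without it, all agents may be misled together.

Our remedy is to have each agent sample in one of many time windows, chosen at random. Its own stream is i.i.d., so very few of its windows are misleading, however the streams are coupled. Given the streams, the agents' choices are independent, and the probabilities multiply again. The difficulty is to do this with the optimal number of coins, for all horizons, and with $N$ unknown.

### B. Algorithm Design

The inputs are $M$, $d\in[N]$, and $\beta\in[0,1]$. Time is divided into stages $s=1,2,\dots$ with a deterministic timetable. Put $L_s=\sum_{u\le s}u^4$.

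**Network OR:** In stage $s$, the agents combine private bits in $s$ rounds. In each round an agent pulls arm 1 if its bit is 0 and arm 2 otherwise. It then takes the largest bit shown by an in-neighbor. For $s\ge N$, every agent ends with the OR of the initial bits.

**Local shares:** Each agent maintains a random binary tag, a count $l_i$ of distinct tags, and the lexicographic rank $\rho_i$ of its own tag among them. It sets
$$c_i=\max\Big\{\frac1{l_i},\frac{1-\beta}{d}\Big\},\qquad b_i=\begin{cases}0,&\rho_i\le d,\\[2pt]\dfrac{1-dc_i}{l_i-d},&\rho_i>d.\end{cases}\tag{2}$$
These are its shares of evidence and of coins.

**Local test:** For a benchmark $m<1$ and rewards $x_1,x_2,\dots$, let
$$W_n(m)=\int_0^1\prod_{j=1}^n\Big(1-\lambda+\lambda\frac{1-x_j}{1-m}\Big)\,d\lambda,\qquad W_0(m)=1.$$
In stage $s$, agent $i$'s test *passes* if $W_n(m)\ge e^{c_is^4}$ for some $0\le n\le s^5$. Note that $W_n(m)$ is nondecreasing in $m$.

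**Algorithm 1: Decentralized Auditing**

**Initialization:** Each agent has an empty tag, $l_i=1$, and an *incumbent* arm $I_i=1$.

**Iteration:** Stage $s$ has five steps. Whenever no other pull is prescribed, an agent pulls its incumbent.

1) **Counting:** Append fair bits to the tag until its length is $\lfloor2\log_2s\rfloor$. For each string of that length, run a network OR on whether it is one's own tag. Obtain $l_i$ and $\rho_i$, and compute (2).

2) **Benchmarking:** Pull $I_i$ for $s^6$ rounds. Let $m_i$ be the smaller of their average reward and $1-1/s$.

3) **Auditing:** This step consists of disjoint windows of $s^5$ rounds, $\lceil e^{s^4}\rceil$ of them for each arm. Draw an index $\sigma_i$ uniformly from $[q_{i,s}]$, where
$$q_{i,s}=2^{\lfloor b_is^4/\log2\rfloor}.$$
For each $k\ne I_i$, pull arm $k$ in its $\sigma_i$th window until the test with benchmark $m_i$ passes or the window ends.

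4) **Updating:** Show $I_i$ for one round. Raise an alarm if a test did not pass, if an in-neighbor shows another arm, or if $l_i$ changed in this stage. Run a network OR on the alarms. Then reserve one block of $s^6$ rounds per arm. If the OR is 1, *reset*: pull each arm throughout its block and let $I_i$ be an arm with the largest average.

5) **Exploiting:** Pull $I_i$ for $\lceil\exp(L_s-s^{9/2})\rceil$ rounds.

### C. Main Results

For $x\in[0,\infty)^N$ and $y\ge0$, define
$$\phi(x,y)=\min\Big\{\sum_{i\in[N]}x_i,\ \ y+\max_{S\in\mathcal I}\sum_{i\in S}x_i\Big\}.$$
In the first theorem, agents may use labels and messages, since their prescribed shares can differ.

**Theorem 1:** A pair $(c,\beta)$ is achievable on $\mathcal C(\mathcal I)$ if and only if
$$\phi\big((c_{i,k})_{i\in[N]},\beta\big)\ge1\quad\text{for every arm }k.\tag{3}$$

For $\mathcal I_d$, the smallest common share allowed by (3) is
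$$c^*=\max\Big\{\frac1N,\frac{1-\beta}{d}\Big\}.$$

**Theorem 2:** On $\mathcal C(\mathcal I_d)$, Algorithm 1 achieves the common share $c^*$ with coin rate $\beta$. Moreover, every agent satisfies
$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le c^*\sum_{k\ne k^*}\frac{\Delta_k}{K_{i,k}}.\tag{4}$$

**Corollary 1:** With $d=\beta=1$, every agent's regret coefficient is at most $1/N$ of its optimal coefficient in isolation, both almost surely and in expectation, under arbitrary dependence between streams.

By Pinsker's inequality this coefficient is at most $\sum_{k\ne k^*}1/(2N\Delta_k)$. The coefficient in [1] is $\sum_{k\ne k^*}8/(l_{\max}\Delta_k)$.

**Lower Bound:** The necessity of (3) follows from a stronger statement.

**Theorem 3:** Consider any algorithm, possibly centralized, on an independent instance. Suppose that for some $k\ne k^*$ and $\gamma\in(0,1)$,
$$\limsup_{T\to\infty}\mathbf P\Big(\phi\big((K_{i,k}n_{i,k}(T))_{i\in[N]},\,B(T)\log2\big)\le\gamma\log T\Big)>0.\tag{5}$$
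Then for every $\gamma'\in(\gamma,1)$ there is an instance in $\mathcal C(\mathcal I)$ on which $R_i(T)\ge T^{1-\gamma'}$ for all agents and infinitely many $T$.

For example, suppose a deterministic algorithm attains the shares $1/N$ on an independent instance, where $N>2$. For every small $\epsilon>0$, its regret is at least $T^{1-2/N-\epsilon}$ infinitely often on some *pairwise* independent instance.

**Remark 1:** Suppose the agents' pull counts differ by $o(\log T)$, as under the exploration consistency of [1, Lemma 8]. Among such algorithms that are consistent on $\mathcal C(\mathcal I_d)$ and have coin rate $\beta$, Theorem 3 shows that (4) is optimal for every agent's expected regret, on every independent instance with agent-independent reward laws.

The instances in Theorem 3 depend on the algorithm and couple rewards at different times. Call an instance *synchronous* if the matrices $(X_{i,k}(t))_{i,k}$ are i.i.d. over $t$, with an arbitrary joint law. On such instances agents only need to take turns, and the obstacle is symmetry.

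In a *deterministic anonymous* algorithm, an agent's initial state depends only on
$$\mathrm{col}_0(i)=(|\mathcal N_i|,|\mathcal N_i^-|,|\mathcal N_i\cup\mathcal N_i^-|).$$
Its arm and its broadcast message are functions of its state. Its next state is a function of its state, its reward, and the multiset of messages received. All agents use the same functions.

Let $\mathrm{col}_{h+1}(i)$ be the pair formed by $\mathrm{col}_h(i)$ and the multiset of $\mathrm{col}_h(j)$, $j\in\mathcal N_i$. The partition into color classes is stable from $h=N$ on. Let $N_{\mathbb G}$ be its number of classes.

**Theorem 4:** One deterministic anonymous algorithm satisfies (4), with $1/N_{\mathbb G}$ in place of $c^*$, on every strongly connected graph and every synchronous instance. Conversely, if a deterministic anonymous algorithm is consistent on synchronous instances, then
$$\liminf_{T\to\infty}\frac{\max_iR_i(T)}{\log T}\ge\frac1{N_{\mathbb G}}\sum_{k\ne k^*}\frac{\Delta_k}{K_{1,k}}$$
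whenever all agents have identical streams and different arms are independent.

**Remark 2:** The complete graph has $N_{\mathbb G}=1$ and $l_{\max}=N$. The algorithm of [1], with a common tie-breaking rule, is deterministic and anonymous. Hence [1, Theorem 1] must be read with an independence assumption, which its use of Hoeffding's inequality presupposes.

## III. Analysis

Constants in $O(\cdot)$ may depend on the instance, $N$, $M$, and fixed accuracy parameters, but not on the stage.

### A. Preliminary Results

**Lemma 1:** The following facts are known.

a) (Hoeffding [22]) The average of $n$ i.i.d. variables in an interval of length $a$ is at distance at least $\eta$ from its mean with probability at most $2e^{-2n\eta^2/a^2}$.

b) (Ville; see [15]) A nonnegative martingale started at 1 ever reaches $e^x$ with probability at most $e^{-x}$.

c) ([4], [23]) For $X\sim\nu_{i,k}$ and $k\ne k^*$,
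$$K_{i,k}=\max_{0\le\lambda\le1}\mathbf E\log\Big(1-\lambda+\lambda\frac{1-X}{1-\mu^*}\Big).$$

**Lemma 2:** If $Z$ is binomial with mean at most 1, then $\|Z\|_p\le p$ for every integer $p\ge1$.

*Proof:* Write $Z$ as a sum of indicators, expand $Z^p$, and group the terms by the partition of $[p]$ that records equal indices. A partition with $j$ blocks contributes at most $(\mathbf EZ)^j\le1$ in expectation. There are at most $p^p$ partitions. ∎

### B. Simple Update Properties

Let $s_0$ be the first stage $s\ge N$ in which all tags are distinct.

**Lemma 3:** In every stage $s\ge N$, the following hold.

a) We have $0\le b_i\le c_i\le1$, and some $S\in\mathcal I_d$ satisfies
$$\sum_{i\in S}c_i+\sum_{i\notin S}b_i\ge1.\tag{6}$$

b) All agents have the same count $l\le N$. It is nondecreasing in $s$, and the shares change only when it changes.

c) $\mathbf P(s_0>s)\le N^2/s^2$. If $s\ge s_0$, then $c_i=c^*$ and $\sum_ib_i\le\beta$.

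*Proof:* The ORs are exact, so $l$ is the number of distinct tags. Appending bits can only split classes of equal tags, and it preserves the order of distinct tags. This proves b).

For a), let $S$ contain one agent of each rank up to $\min\{d,l\}$. If $l\le d$, then $c_i=1/l$ and $b_i=0$. If $l>d$, then $dc_i\le1\le lc_i$, which gives $0\le b_i\le c_i$. In both cases, one agent of each rank already contributes a total of 1 to (6).

Two tags coincide with probability at most $2/s^2$, and a union bound gives the first claim of c). If $l=N$, then $\sum_ib_i=1-dc^*\le\beta$. ∎

**Lemma 4:** For every $\epsilon>0$ there are $\eta,\kappa>0$ with the following property. Let $s$ be large, $k\ne k^*$, and $c_i\in[0,1]$. On i.i.d. rewards from $\nu_{i,k}$, the test with benchmark $\mu^*-\eta$ passes within
$$n=\lceil(c_i/K_{i,k}+\epsilon)s^4\rceil$$
samples, except with probability at most $e^{-\kappa s^4}$.

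*Proof:* It suffices to treat one pair $(i,k)$. Write $K=K_{i,k}$, and choose $\delta>0$ such that $(c/K+\epsilon)(K-2\delta)\ge c+\epsilon K/2$ for all $c\in[0,1]$.

The function maximized in Lemma 1c) is concave and vanishes at 0, so its supremum over $[0,1)$ is also $K$. By continuity, there are $\eta>0$ and a closed interval $J\subset[0,1)$ of positive length such that the bounded function
$$\psi(x)=\min_{\lambda\in J}\log\Big(1-\lambda+\lambda\frac{1-x}{1-\mu^*+\eta}\Big)$$
has mean at least $K-\delta$. By Hoeffding's inequality, except with probability exponentially small in $n$,
$$\log W_n(\mu^*-\eta)\ge\log|J|+\sum_{j\le n}\psi(x_j)\ge\log|J|+n(K-2\delta).$$
For large $s$ this is at least $c_is^4$, and $\epsilon s^4\le n\le s^5$. ∎

Decreasing $\eta$ preserves the lemma, so we take $\eta<\min_{k\ne k^*}\Delta_k/2$. Let $G_s$ be the event that every stream $X_{i,k}$ averages within $\eta$ of $\mu_k$ over both Step 2 and the reset block of arm $k$ in stage $s$. These blocks are deterministic, so a union bound gives
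$$\mathbf P(G_s^c)\le4NMe^{-2\eta^2s^6}.\tag{7}$$

### C. Key Lemmas

The first two lemmas show that a wrong incumbent rarely survives. Call a window of arm $k^*$ *misleading for agent $i$* if the test with benchmark $\mu^*$ passes on the entries of $X_{i,k^*}$ in that window.

**Lemma 5 (Joint Deception):** Let $N\le r<s$, and condition on tags for which the shares are constant in stages $r+1,\dots,s$. The probability that every agent chooses a misleading window in each of these stages is at most
$$(2Ns)^{Ns}\exp\big(-(1-1/s)(L_s-L_r)\big).$$

*Proof:* Put $L=L_s-L_r$. Let $Z_{i,u}$ count the misleading windows among the $q_{i,u}$ available to agent $i$ in stage $u$, and set
$$F_i=\prod_{u=r+1}^s\frac{Z_{i,u}}{q_{i,u}}\in[0,1].$$
Given the streams, the window choices are independent and uniform. The required probability is therefore $\mathbf E\prod_iF_i$.

The variable $F_i$ depends only on the i.i.d. stream $X_{i,k^*}$, on which $W_n(\mu^*)$ is a nonnegative martingale. By Ville's inequality, a window in stage $u$ is misleading with probability at most $e^{-c_iu^4}$. For fixed $i$, the $Z_{i,u}$ are independent binomial variables, so
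$$\mathbf EF_i\le e^{-c_iL}.$$
Since $\frac12e^{b_iu^4}\le q_{i,u}\le e^{c_iu^4}$, each $Z_{i,u}$ has mean at most 1, and Lemma 2 gives
$$\|F_i\|_{Ns}\le(2Ns)^se^{-b_iL}.$$

Take $S$ from (6) and put $F_S=\prod_{i\in S}F_i$. The streams in $S$ are independent, so $\mathbf EF_S\le\exp(-L\sum_{i\in S}c_i)$. Apply Hölder's inequality with exponent $s/(s-1)$ for $F_S$ and $Ns$ for every other factor. The reciprocals of these exponents sum to at most 1, and $F_S\le1$. Hence
$$\mathbf E\prod_iF_i\le(\mathbf EF_S)^{1-1/s}\prod_{i\notin S}\|F_i\|_{Ns}.$$
The claim now follows from (6). ∎

**Lemma 6 (Incumbent Reliability):** Let $A_s$ be the event that some incumbent differs from $k^*$ after Step 4 of stage $s$. Then
$$\mathbf P(A_s)\le\exp\big(-L_s+O(s^{30/7})\big).$$

*Proof:* Let $s$ be large and $r=\lceil s^{6/7}\rceil$. Since $r^6/L_s\to\infty$, (7) shows that $G_{r+1},\dots,G_s$ all hold except with probability at most $e^{-L_s}$. Suppose they hold and $A_s$ occurs.

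Any reset in these stages makes all incumbents equal to $k^*$, so no alarm was raised in them. Consequently, the shares were constant and every test passed. By strong connectivity, all agents held the same suboptimal incumbent $I$ throughout.

Every benchmark was then at most $\mu_I+\eta<\mu^*$. By monotonicity of $W_n$, every window chosen for $k^*$ was misleading. Apply Lemma 5, using $L_r=O(s^{30/7})$ and $L_s/s=O(s^4)$. ∎

The next two lemmas construct hard instances. For a measure on a product space, the subscript $S$ denotes its marginal on the coordinates in $S$.

**Lemma 7 (Completion):** Let $Q=Q_1\otimes\dots\otimes Q_N$ be a product probability measure. Let $\xi$ be a nonnegative measure with $\xi_S\le3^{-N}Q_S$ for all $S\in\mathcal I$. Then there is a probability measure $\pi\ge\xi$ with $\pi_S=Q_S$ for all $S\in\mathcal I$.

*Proof:* For $V\in\mathcal I$, let $f_V=d\xi_V/dQ_V\in[0,3^{-N}]$, where $f_\emptyset$ is the total mass of $\xi$. Define
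$$g_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f_V,\qquad g=\sum_{U\in\mathcal I}g_U.$$
Then $|g|\le3^{-N}\sum_{U\subseteq[N]}2^{|U|}=1$.

Fix $S\in\mathcal I$, and let $\mathbf E_S$ be conditional expectation under $Q$ given the coordinates in $S$. Since $Q$ is a product, $\mathbf E_Sf_V=f_{V\cap S}$. Thus $\mathbf E_Sg_U=g_U$ if $U\subseteq S$. If instead some $j$ lies in $U\setminus S$, the terms for $V$ and $V\cup\{j\}$ cancel, and $\mathbf E_Sg_U=0$. By inclusion–exclusion,
$$\mathbf E_Sg=\sum_{U\subseteq S}g_U=f_S.$$
Set $\pi=\xi+(1-g)Q$. Then $\pi\ge\xi$ and $\pi_S=f_SQ_S+(1-f_S)Q_S=Q_S$. The case $S=\emptyset$ shows that $\pi$ has mass 1. ∎

We now view an instance as a measure with $N$ coordinates, the $i$th being all streams of agent $i$. Let $P$ be an independent instance and fix an arm $k$. Let $Q$ be the independent instance in which each $\nu_{i,k}$ is replaced by a law $\nu_i'\gg\nu_{i,k}$. For $U\subseteq[N]$, put
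$$\Lambda_U=\sum_{i\in U}\ \sum_{t\le T:\,a_i(t)=k}\log\frac{d\nu_{i,k}}{d\nu_i'}(X_{i,k}(t)).$$

**Lemma 8 (Change of Coupling):** Let $E$ be an event determined by the coins, actions, and rewards observed up to time $T$. Suppose that on $E$ we have $B(T)\le h$ and $\Lambda_S\le x$ for all $S\in\mathcal I$, where $h$ is an integer and $x\ge0$. Then some law $\pi$ with $\pi_S=Q_S$ for all $S\in\mathcal I$ satisfies
$$\mathbf P_\pi(E)\ge3^{-N}2^{-h}e^{-x}\,\mathbf P_P(E).$$

*Proof:* We may assume that all coins are read in order from one tape. For $w\in\{0,1\}^h$, let $E_w$ be the set of stream realizations for which $E$ occurs when the tape starts with $w$. By averaging, some $w$ has $P(E_w)\ge\mathbf P_P(E)$. Fix this $w$, and let the algorithm pull arm 1 forever if it requests a further coin. It is now deterministic.

For $U\subseteq[N]$, define a law $H^U$ by generating the streams round by round alongside this algorithm. Given the past, the entries at time $t$ are drawn independently. The entry $X_{i,k}(t)$ has law $\nu_{i,k}$ if $i\in U$, $t\le T$, and $a_i(t)=k$. Every other entry has its law under $Q$. This construction has three properties.

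- The density of $H^U$ with respect to $Q$ is $e^{\Lambda_U}$.
- Under $H^{[N]}$, the observed history has the same law as under $P$. Hence $H^{[N]}(E_w)=P(E_w)$.
- Under $H^{[N]\setminus S}$, the entries of the agents in $S$ are drawn as under $Q$, whatever the past. Their marginal is therefore $Q_S$.

Let $\xi$ be the restriction of $3^{-N}e^{-x}H^{[N]}$ to $E_w$. For $S\in\mathcal I$, the first property gives $\xi\le3^{-N}H^{[N]\setminus S}$, and the third gives $\xi_S\le3^{-N}Q_S$. Take $\pi\ge\xi$ from Lemma 7. The tape is independent of the streams, so
$$\mathbf P_\pi(E)\ge2^{-h}\pi(E_w)\ge2^{-h}3^{-N}e^{-x}P(E_w).\qquad∎$$

### D. Proofs of Main Theorems

**Proof of Theorem 2:** Steps 1–4 of stage $s$ last $e^{O(s^4)}$ rounds, and $L_s\sim s^5/5$. Hence $\log T\sim L_s$, uniformly over times $T$ in stage $s$.

Fix $\epsilon>0$. Call a stage $s>N$ *regular* if $A_{s-1}$ fails, $G_s$ holds, and every chosen window of every suboptimal arm satisfies the conclusion of Lemma 4. The tags and window indices are independent of the streams, so that lemma applies to the chosen windows. Together with Lemma 6 and (7), it shows that stage $s$ is irregular with probability at most $e^{-\kappa's^4}$, for some $\kappa'>0$ and all large $s$.

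In a large regular stage, all benchmarks are at least $\mu^*-\eta$ and all tests pass. If also $s>s_0$, there is no alarm, and agent $i$ pulls an arm $k\ne k^*$ at most
$$(c^*/K_{i,k}+\epsilon)s^4+O(s^3)\tag{8}$$
times. The last term covers the network ORs.

By the Borel–Cantelli lemma, almost surely all large stages are regular and exceed $s_0$. Summing (8) and letting $\epsilon\to0$ gives the first part of (1). The tags use $O(\log s)$ coins through stage $s$, and the windows of a stage $s\ge s_0$ use at most $\beta s^4/\log2$. This gives the second part.

For (4), we bound the expected suboptimal pulls through stage $s$ that (8) does not cover.

- *Wrong incumbents.* In stage $u$ these contribute at most $\mathbf P(A_{u-1})e^{O(u^4)}+\mathbf P(A_u)\lceil e^{L_u-u^{9/2}}\rceil$. This is summable by Lemma 6, since $30/7<9/2$.
- *Irregular stages.* Signals, tests, and resets take $O(u^6)$ pulls in stage $u$, so their contribution is summable.
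- *Signals and tests in regular stages $u\le s_0$.* These contribute $\sum_{u\le s}O(u^4)\mathbf P(s_0\ge u)=O(s^3)$.
- *Resets in large regular stages.* These occur only when the count changes, hence at most $N$ times and never after $s_0$. By Lemma 3c), they contribute $O(\mathbf E\min\{s_0,s\}^6)=O(s^4)$.

All four terms are $o(L_s)$. This proves (4), and with it consistency. ∎

**Proof of Theorem 3:** Let $P$ be the given instance and $\epsilon=(\gamma'-\gamma)/5$. For each $i$, choose a law with mean above $\mu^*$ whose divergence from $\nu_{i,k}$, as in the definition of $K_{i,k}$, is at most $(1+\epsilon)K_{i,k}$. Mix it with $\nu_{i,k}$ to obtain laws $\nu_i'$ with a common mean $\mu'\in(\mu^*,1)$. By convexity,
$$\mathrm{KL}(\nu_{i,k}\|\nu_i')\le(1+\epsilon)K_{i,k}.$$
Let $Q$ be the resulting independent instance, in which $k$ is the unique optimal arm.

Since $\mathcal I$ contains the singletons, the event in (5) implies the event
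$$D_T=\{n_{i,k}(T)\le C\log T\text{ for all }i\},\qquad C=1/\min_iK_{i,k}.$$
Under $P$, the successive rewards that an agent receives from arm $k$ are i.i.d. Apply the strong law of large numbers to their first $C\log T$ partial log-likelihood sums. Outside an event of vanishing probability, $D_T$ implies
$$\Lambda_U\le(1+\epsilon)\sum_{i\in U}K_{i,k}n_{i,k}(T)+\epsilon\log T\quad\text{for all }U\subseteq[N].$$

Hence there is $p>0$ such that, for infinitely many $T$, with probability at least $p$ the event $D_T$ occurs together with one of the following:

- $\Lambda_{[N]}\le(\gamma+2\epsilon)\log T$;
- for some integer $0\le h\le\gamma\log_2T$, we have $B(T)=h$ and $\Lambda_S\le(\gamma+2\epsilon)\log T-h\log2$ for all $S\in\mathcal I$.

One of these at most $2+\log_2T$ events, call it $E\subseteq D_T$, has probability at least $p/(2+\log_2T)$. In the first case take $\pi_T=Q$. The usual change of measure gives $\mathbf P_Q(E)\ge T^{-\gamma-2\epsilon}\mathbf P_P(E)$. In the second case take $\pi_T$ from Lemma 8. Either way, for infinitely many $T$,
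$$\mathbf P_{\pi_T}(D_T)\ge T^{-\gamma-3\epsilon}.$$

Choose such horizons $T_1<T_2<\cdots$ with $T_j^\epsilon\ge2^j$, and set $\pi=\sum_{j\ge1}2^{-j}\pi_{T_j}$. Then $\pi_S=Q_S$ for every $S\in\mathcal I$, so $\pi\in\mathcal C(\mathcal I)$. On this single instance, for every agent and all large $j$,
$$R_i(T_j)\ge T_j^{-\gamma-4\epsilon}(\mu'-\mu^*)(T_j-C\log T_j)\ge T_j^{1-\gamma'}.\qquad∎$$

**Proof of Theorem 1:** Suppose an achievable pair violates (3) for arm $k$. On an independent instance where $k$ is suboptimal, (1) implies (5) for some $\gamma<1$. Theorem 3 then contradicts consistency.

Conversely, assume (3). For each arm $k$, let $S_k\in\mathcal I$ maximize $\sum_{i\in S}c_{i,k}$. Set $b_{i,k}=0$ on $S_k$, and choose $b_{i,k}\in[0,c_{i,k}]$ elsewhere so that
$$\sum_ib_{i,k}=\min\Big\{\beta,\sum_{i\notin S_k}c_{i,k}\Big\}.$$
Then (6) holds for each arm, with $S=S_k$.

Run Algorithm 1 without Step 1, using the shares $(c_{i,k},b_{i,k})$ for arm $k$. In stages $s<N$, use the first window. In later stages, one agent flips $\lfloor\beta s^4/\log2\rfloor$ coins and floods them during Step 2. For each arm, the agents read their window indices from disjoint segments of this string.

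For any one arm, the indices are independent across agents and stages. Lemma 5 involves only arm $k^*$, and Lemma 4 involves one arm at a time. The proof of Theorem 2 therefore applies with $s_0=N$ and with $c_{i,k}$ in place of $c^*$. ∎

**Proof of Theorem 4:** For the upper bound, replace Step 1 of stage $s$ by $2s$ rounds of messages, in which the agents compute $\mathrm{col}_s$ and flood the set of colors. Let $l_i$ be the number of colors seen, and let $\rho_i$ be the rank of the agent's color in a fixed order. Use $c_i=1/l_i$ and $\sigma_i=\min\{\rho_i,\lceil e^{s^4}\rceil\}$.

For $s\ge N$, we have $l_i=N_{\mathbb G}$, and different classes use disjoint windows. Choose one representative per class. Disjoint windows of a synchronous instance are independent. By Ville's inequality, all representatives choose misleading windows in stages $r+1,\dots,s$ with probability at most $e^{-(L_s-L_r)}$. This replaces Lemma 5, and the rest of the proof of Theorem 2 applies with $s_0=N$.

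For the lower bound, suppose all agents have identical streams. Agents in the same stable class start in the same state. By induction, they pull the same arm, receive the same reward and multiset of messages, and remain in the same state.

Let $\tilde n_k(T)$ count the rounds in which some agent pulls arm $k$. It is at most the sum of $n_{i,k}(T)$ over the representatives. Changing the law of the common stream of arm $k$ gives another synchronous instance, and the log-likelihood ratio of the history has one term for each of these rounds. The usual change of measure, as in the first case of the proof of Theorem 3, shows that consistency forces
$$\mathbf P\big(K_{1,k}\tilde n_k(T)\le\gamma\log T\big)\to0\quad\text{for every }\gamma<1.$$
The regrets of the $N_{\mathbb G}$ representatives therefore sum to at least $(1-o(1))\sum_{k\ne k^*}\Delta_k\log T/K_{1,k}$. ∎

**Remark 3:** Algorithm 1 never compares the rewards of different agents. Its analysis therefore needs only a common unique optimal arm, with each agent's means, all below 1, substituted for $\mu_k$ and $\mu^*$.

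**Remark 4:** Corollary 1 holds on every directed graph, with $N$ replaced by the number of agents that have a path to agent $i$. Indeed, each OR then ranges over these agents. If $i$ does not reset in the stages considered in Lemma 6, none of them raises an alarm, and all share its incumbent. They include a strongly connected component with no incoming arcs, to which Lemma 5 applies. Counts change at most $N^2$ times in total after stage $N$, and the remaining estimates are unchanged.

## IV. Conclusion

This paper has determined which divisions of the exploration cost can be guaranteed when agents' rewards may be dependent. Independence and coin flips substitute for each other at an exact rate. With $\log_2T$ flips, every agent obtains the full $N$-fold gain under any coupling, without sharing a reward. The algorithm also dispenses with out-degree knowledge and strong connectivity, the two limitations identified in [1].

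The results concern the coefficient of $\log T$. The timetable was chosen to keep the proofs short, and its lower-order terms are far too large for practice. Sharp finite-time bounds remain open, as does the exact trade-off when dependence arises from a known pattern of shared latent sources.
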